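# THE AND/OR THEOREM FOR PERCEPTRONS WITH BOUNDED WEIGHTS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bruce and Easdown showed that there are $m$ predicates of order 1 all of whose successive conjunctions and disjunctions have arbitrarily large order. We determine the largest order that can be forced in this way on $N$ points, using predicates of integer weight at most $W$. It is $\Theta(\min\{N,\ m\log m\log W\})$, provided that $W\ge\min\{m,N\}^C$ for a certain absolute constant $C$. In particular, about $N/\log^2N$ predicates of polynomial weight are necessary and sufficient to force order $\Omega(N)$. We also show that, whatever the weights, no Boolean function of $m$ predicates of order 1 has order above $N/2+O(m\sqrt{N\log N})$.

*Mathematics subject classification*: 68Q17, 41A10.

## 1. Introduction

The AND/OR Theorem of Minsky and Papert [8] says that conjunction and disjunction can turn predicates of order 1 into predicates of arbitrarily large order. Bruce and Easdown [2] repaired its proof and extended it to all $2^{m-1}$ ways of successively joining $m$ predicates. Their argument uses compactness and gives no rate.

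For two majorities on $N$ points, O'Donnell and Servedio [10] obtained order $\Omega(\log N/\log\log N)$, and Sherstov [11] obtained the correct rate $\log N$. Sherstov [12, 14] then found two predicates of order 1 whose conjunction has order $\Omega(N)$. Their weights are necessarily exponential, because a conjunction of $m$ predicates of weight $W$ has order $O(m\log m\log W)$. This upper bound is due to Klivans, O'Donnell and Servedio [6], following Beigel, Reingold and Spielman [1].

For many predicates of polynomial weight, the lower bounds of Klivans and Sherstov [7] stop at about $\sqrt N$. The composition theorems of [11, 13] concern predicates on disjoint sets of points. They cannot give linear order as $m$ grows, since a conjunction of $m$ predicates on disjoint sets of equal size has order at most $N/m$.

We prove that the smaller of the two upper bounds $N$ and $O(m\log m\log W)$ is attained up to a constant factor, by all $2^{m-1}$ formulae at once, whenever $W\ge\min\{m,N\}^C$ (Theorem 6). Thus $O(m\log m\log W)$ points already suffice to make the bound of [6] tight, and linear order occurs with polynomial weights. Our predicates overlap and are chosen at random. The constant $C$ is large, and we do not determine the order for smaller $W$. Theorem 8 limits the constant in the linear range.

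The proof stores integers in short blocks of points, by a device of Sherstov [12], and mixes the blocks with a random matrix. A perceptron may read some blocks completely, so averaging it does not give a polynomial. We show that the average is nevertheless extremely close to one, and then rule out polynomials with approximately the right signs. Bun and Juvekar [3] use a similar plan (smooth average, Taylor polynomial, approximate signs) to bound the sign-rank of a conjunction of two predicates.

## 2. Preliminaries

Let $R$ be a set of $N$ points, and identify its subsets with vectors $x\in\{0,1\}^R$. Write $[\,\cdot\,]$ for the truth value, 1 or 0, of a statement. The *order* of a predicate $\psi$ on $R$ is the least degree of a real polynomial which is positive where $\psi$ is true and negative where it is false. This agrees with the definition in [2, 8], since masks are monomials. A predicate of order 1 has *weight* at most $W$ if it equals $[\sum_a w_ax_a\ge\theta]$ for integers $w_a,\theta$ with $\sum_a|w_a|\le W$.

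As in [2], $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ consists of the formulae
$$(\cdots((\psi_1\circ_2\psi_2)\circ_3\psi_3)\cdots)\circ_m\psi_m,\qquad \circ_i\in\{\wedge,\vee\}.$$
If $F$ is such a formula and $s\in\mathbb Z^m$, then $F(s)$ denotes its value when the $i$th input is $[s_i\ge0]$.

We write $\Delta^\alpha$ for a mixed forward difference, $\|t\|$ for the distance from $t$ to $\mathbb Z$, and $e(t)=e^{2\pi it}$. All implied constants are absolute.

**THEOREM 1** [11, Theorem 1.10]. *The conjunction of two majority predicates, on disjoint sets of $n$ points each, has order $\Omega(\log n)$.*

The next bound is the argument of [1, 6], based on Newman's approximation [9].

**THEOREM 2.** *For $m,W\ge2$, every Boolean function of $m$ predicates of order 1 and weight at most $W$ has order $O(m\log m\log W)$.*

PROOF. Write $\psi_i=[t_i>0]$, where $t_i$ is affine and $1\le|t_i|\le2W+1$ on $\{0,1\}^R$. Put $k=\lceil\log_9 3m\rceil$ and $\omega(t)=\prod_j(t+2^j)^{2k}$, the product being over $0\le j\le\log_2(2W+1)$. For $1\le t\le2W+1$, every ratio $|t-2^j|/(t+2^j)$ is at most 1, and one is at most $1/3$. Hence
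$$r_i=\frac{\omega(t_i)}{\omega(t_i)+\omega(-t_i)}$$
lies in $[0,1]$ and is within $1/(3m)$ of $\psi_i$. Independent bits with means $r_i$ therefore equal $\psi_1,\dots,\psi_m$ with probability at least $2/3$. So the multilinear extension of the Boolean function, taken with values $\pm1$, has the correct sign at $(r_1,\dots,r_m)$. Now clear the positive denominators. ∎

The following is a version of Sherstov's construction in [12].

**THEOREM 3 (Encoding).** *For each $K\ge1$ there are an affine function $z$ on $\{0,1\}^{80K}$, with integer coefficients, and probability distributions $\mu_t$ supported on $\{z=t\}$, for integers $0\le t<2^K$, with the following properties. The coefficients of $z$ have absolute value at most $2^K$. If $f$ is a polynomial of degree $j<K$, then $\mathbf E_{\mu_t}f$ is a polynomial in $t$ of degree at most $j$.*

PROOF. Put $M=2^K$, and choose $w_0,\dots,w_{40K}$ independently and uniformly from $\{0,\dots,M-1\}$. For $x\in\{0,1\}^{40K}$ let
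$$w(x)=w_0+\sum_aw_ax_a,\qquad f_t(x)=M\,[w(x)\equiv t \bmod M]-1.$$
The residues $w(x)$ are uniform and pairwise independent. So each Fourier coefficient $\hat f_t(S)$, taken with respect to the parity characters $\chi_S$, has mean 0 and variance at most $M2^{-40K}$.

Let $L\le(40e)^K<2^{7K}$ be the number of sets $S$ with $|S|\le K$. Since $4M^2L^42^{-40K}<1$, Chebyshev's inequality lets us fix $w$ so that $|\hat f_t(S)|\le1/(2L)$ for all $t$ and all $|S|\le2K$. The linear system
$$c_U=-\hat f_t(U)-\sum_{|S|\le K}\hat f_t(S\triangle U)\,c_S\qquad(|U|\le K)$$
is then a contraction in $\ell_1$, and its solution has $\sum|c_S|\le1$. Thus $(1+f_t)(1+\sum c_S\chi_S)$ is a probability density. It is supported where $w(x)\equiv t$, and its moments of degree at most $K$ are those of the uniform distribution.

Draw $x$ from this density. Then $y=(w(x)-t)/M$ is an integer between 0 and $40K$. Draw $x'\in\{0,1\}^{40K}$ uniformly among the vectors with $y$ ones. This defines $\mu_t$, and we put $z=w(x)-M\sum x'_a$.

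Averaging $f$ over $x'$ gives a polynomial of degree at most $j$ in $(x,y)$, by the symmetrization of [8], and hence one in $(x,t)$. The relevant moments of $x$ do not depend on $t$. ∎

Part (b) of the next result is a standard property of random matrices, of the kind used in [4].

**THEOREM 4 (Mixing).** *Let $\gamma=10^{-6}$. There is a constant $C_0\ge1$ such that, for $m\ge2$ and $q=\lceil C_0m\ln m\rceil$, some matrix $E$ with columns $E_1,\dots,E_q\in\{-1,0,1\}^m$ has these properties.*

(a) *For each $\theta\in[-\frac12,\frac12]^m$, at least $q/4$ columns satisfy $\|\theta\cdot E_j\|\ge|\theta|_\infty/4$.*

(b) *If $|J|\le\gamma q$, then any numbers $v_j\in[-1,1]$, $j\in J$, can be completed by numbers $v_j\in[-\frac14,\frac14]$, $j\notin J$, so that $Ev=0$.*

PROOF. Choose the entries independently and uniformly.

(a) Fix $\theta$ and vary the entry of $E_j$ at a largest coordinate of $\theta$. This shows that $\|\theta\cdot E_j\|\ge|\theta|_\infty/2$ with probability at least $1/3$. By Hoeffding's inequality, at least $q/4$ columns do so, except with probability $e^{-q/72}$. For large $C_0$ this holds, with probability above $1/2$, simultaneously for all $\theta$ in the cube whose coordinates are multiples of $1/(8m^2)$.

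Rounding to these points gives (a) whenever $|\theta|_\infty\ge1/(2m)$. When $|\theta|_\infty\le1/(2m)$ we have $\|\theta\cdot E_j\|=|\theta\cdot E_j|$, so the remaining cases follow by scaling.

(b) Fix a Euclidean unit vector $\theta$, and put $X_j=\theta\cdot E_j$. Then $\mathbf EX_j^2=2/3$ and $\mathbf EX_j^4\le4/3$, so $\Pr(|X_j|\ge1/2)>1/8$ by the Paley–Zygmund inequality. Hence $\sum_j|X_j|\ge q/20$, except with probability $e^{-q/800}$. By Hoeffding's inequality and a union bound over sets and signs, $\sum_{j\in J}|X_j|\le q/200$ for all $|J|\le\gamma q$, except with probability $3^qe^{-12q}$.

For large $C_0$, both bounds hold with probability above $1/2$ throughout a $1/(1000\sqrt m)$-net of the sphere with at most $(3000\sqrt m)^m$ points. Passing to the nearest net point changes each $X_j$ by at most $1/1000$. Therefore
$$\sum_{j\in J}|\theta\cdot E_j|\le\frac14\sum_{j\notin J}|\theta\cdot E_j|\qquad(\theta\in\mathbb R^m,\ |J|\le\gamma q).$$
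The separating hyperplane theorem gives (b). ∎

Our last tool takes the place of the compactness theorem of [2]. It says that a polynomial of low degree with nearly the right signs is nearly zero. Geometrically spaced nodes, which appear in the proof, were used for lower bounds in [11].

**THEOREM 5 (Stability).** *Let $c=1/20000$, let $m$ be sufficiently large, and let $n\ge m^{16}$. Put*
$$\Lambda=m\ln m\ln n,\qquad G=\{-n,\dots,n-1\}.$$
*Let $F$ be an AND/OR formula with $m$ inputs, and let $\xi\ge0$. Suppose that a real polynomial $P$ of degree at most $c\Lambda$ satisfies, on $G^m$, $P\ge-\xi$ where $F$ is true and $P\le\xi$ where $F$ is false. Then $\max_{G^m}|P|\le\xi n^{\Lambda}$.*

PROOF. All estimates are for large $m$, uniformly in $n\ge m^{16}$. Put
$$D=\lfloor c\Lambda\rfloor,\quad B=\lfloor n^{1/8}\rfloor,\quad h=\frac{20}{\ln m},\quad k=\Big\lfloor\frac{\ln(hB)}h\Big\rfloor,\quad I=\{0,\dots,n-1\}.$$
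Then $km=(1+o(1))\Lambda/160$, so that $D\le km/100$ and $km\le\Lambda$. Also $D\le B$. Let $H=\max_{G^m}|P|$, and suppose for a contradiction that $H>\xi n^{km}$.

*Reduction to a conjunction.* Replacing each $s_i$ by $-1-s_i$, and $P$ by $-P$, interchanges $\wedge$ and $\vee$. So we may assume that at least half of the connectives are $\wedge$. Now replace $s_i$ by $-1-s_i$ at the indices with $\circ_i=\vee$. When those coordinates lie in $I$, the formula is the conjunction of its other $r\ge m/2$ inputs.

Newton's formula
$$P(s)=\sum_{|\alpha|\le D}\Delta^\alpha P(0)\prod_i\binom{s_i}{\alpha_i}$$
gives $H\le(2(m+1)n)^D\max_{\{0,\dots,D\}^m}|P|$. Hence $|P(s^0)|\ge n^{-2D}H>\xi$ for some $s^0\in\{0,\dots,D\}^m$. The formula is true there, so $P(s^0)>0$.

Fix the $\vee$-coordinates at their values in $s^0$, and add $\xi$. We obtain a polynomial $P_0$ in $r$ variables, of degree at most $D$, such that

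- $0\le P_0\le2H$ on $I^r$;
- $P_0\le2\xi$ on $G^r\setminus I^r$;
- $P_0\ge n^{-2D}H$ at some point of $\{0,\dots,B\}^r$.

*Inequalities in one variable.* Let $y_1=1$ and $y_{j+1}=\lceil e^hy_j\rceil$. Then $y_j\le e^{jh}/h\le B$ for $j\le k$. Put $\omega(t)=\prod_{j\le k}(t+y_j)$, and define
$$a(g)=\sum_{j\le k}\frac{\sqrt{y_j}\,g(y_j)}{\omega(y_j)},\qquad b(g)=\sum_{j\le k}\frac{\sqrt{y_j}\,g(-y_j)}{\omega(y_j)},$$
$$u(g)=\sum_{t\in I}g(t),\qquad v(g)=\sum_{t=0}^Bg(t).$$

Let $g$ be a real polynomial of degree at most $D$. We have $2D^2/(n-1)\le n^{-1/2}$. By Markov's inequality, each differentiation therefore multiplies the maximum of $|g|$ on $[0,n-1]$ by at most $n^{-1/2}$. In particular this maximum is at most $2u(|g|)$, and Taylor's formula gives $|g|\le6u(|g|)$ on the complex circle $|x|=\sqrt n$.

Since $\int_0^\infty\ln\coth(t/2)\,dt=\pi^2/4$, we have
$$\prod_{l\ne j}\frac{y_l+y_j}{|y_l-y_j|}\le\prod_{l\ge1}\coth^2(lh/2)\le\kappa_0:=e^{\pi^2/(2h)}.$$
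Let $|t|\le B$, with $t$ different from every $y_j$. Integrating $g(x)/((x-t)\omega(-x))$ around the circle gives
$$\frac{|g(t)|}{|\omega(-t)|}\le\kappa_0\sum_j\frac{2y_j}{|y_j-t|}\,\frac{|g(y_j)|}{\omega(y_j)}+12\Big(\frac2{\sqrt n}\Big)^ku(|g|).\tag{1}$$
The same holds with $g(t)$ and $g(y_j)$ replaced by $g(-t)$ and $g(-y_j)$, and with the last term unchanged.

Put
$$\kappa=(1+2\pi/h)\kappa_0,\qquad\varepsilon=n^{-2k/5},\qquad\lambda=n^{-k/5}.$$
Note that $\kappa^2=o(m)$. Take $t=-y_i$ in (1), multiply by $\sqrt{y_i}$, and sum over $i$. Because
$$\sum_i\frac{2\sqrt{y_iy_j}}{y_i+y_j}\le1+2\sum_{l\ge1}\operatorname{sech}(lh/2)\le1+\frac{2\pi}h,$$
the two forms of (1) give
$$b(|g|)\le\kappa a(|g|)+\varepsilon u(|g|),\qquad a(|g|)\le\kappa b(|g|)+\varepsilon u(|g|).\tag{2}$$
For integers $0\le t\le B$ we also have $|g(t)|\le(2B)^{k+1}\kappa\,(a+\varepsilon u)(|g|)$. This follows from (1) if $t$ is not a node, and from the definition of $a$ if it is. Thus
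$$\lambda v(|g|)\le(a+\varepsilon u)(|g|).\tag{3}$$

Put $\tilde a=a+\varepsilon u+\lambda v$. This is a positive combination of evaluations on $I$, and each of $\tilde a,b,u$ has total mass at most $n$. If $g\ge0$ on $I$, then (2) gives
$$(\tilde a+b/\kappa)(g)\ge0.\tag{4}$$
If also $g\le\delta$ on $G\setminus I$, where $\delta\ge0$, then $|g|\le2\delta-g$ there. So (2) and (3) give
$$\tilde a(g)\le-2\kappa b(g)+4\kappa n\delta+4\varepsilon u(g).\tag{5}$$

*Iteration.* For $S\subseteq\{1,\dots,r\}$, let $Z(S)$ be the result of applying $\tilde a$ to the variables of $P_0$ in $S$, and $u$ to the others. Put $\eta=2\xi n^r$. We claim that
$$|S|\ge4\kappa^2\ \text{ and }\ Z(S)\ge2^{r+2}\eta\quad\Longrightarrow\quad Z(S\setminus\{i\})\ge\frac{Z(S)}{16\varepsilon}\ \text{ for some }i\in S.\tag{6}$$

For $i\in S$, let $g_i$ be the polynomial obtained by leaving the $i$th variable free in the definition of $Z(S)$. It is nonnegative on $I$ and at most $\eta/n$ on $G\setminus I$.

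Apply $u$ to the variables of $P_0$ outside $S$, and then apply $\tilde a+b/\kappa$ to those in $S$, one at a time. By (4) the result is nonnegative. In its expansion, each term containing $b$ at least twice is at most $\eta$. Using (5), we find
$$0\le Z(S)+\sum_{i\in S}\frac{b(g_i)}\kappa+2^r\eta\le Z(S)+\sum_{i\in S}\frac{4\varepsilon Z(S\setminus\{i\})+4\kappa\eta-Z(S)}{2\kappa^2}+2^r\eta.$$
As $|S|\ge4\kappa^2$, the average over $i\in S$ of $Z(S)/2-4\varepsilon Z(S\setminus\{i\})$ is at most $(2^{r-1}+4\kappa)\eta$. This is at most $2^r\eta\le Z(S)/4$, which proves (6).

Initially
$$Z(\{1,\dots,r\})\ge\lambda^rn^{-2D}H\ge2^{r+2}\eta.$$
Since $16\varepsilon\le1$ and $\kappa^2=o(r)$, we can apply (6) at least $0.9r$ times. For the final set $S$,
$$2Hn^r\ge Z(S)\ge(16\varepsilon)^{-0.9r}\lambda^rn^{-2D}H\ge16^{-r}n^{0.12kr}H.$$
This is impossible, since $H>0$ and $k\to\infty$. ∎

## 3. The main theorem

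Let $\tau(N,m,W)$ be the largest integer $t$ with the following property: on $N$ points there are predicates $\psi_1,\dots,\psi_m$, of order 1 and weight at most $W$, such that every member of $\mathrm{AND/OR}(\psi_1,\dots,\psi_m)$ has order at least $t$. The theorem of [2] says that $\tau$ is unbounded for each $m\ge2$.

**THEOREM 6.** *There are absolute positive constants $c_1,c_2,C$ such that, for all integers $N,m\ge2$ and $W\ge\min\{m,N\}^C$,*
$$c_1\min\{N,\ m\log m\log W\}\le\tau(N,m,W)\le c_2\min\{N,\ m\log m\log W\}.$$

Some condition on $W$ is needed. A predicate of weight $W$ depends on at most $W$ points, so a conjunction of such predicates has order at most $W$.

Taking $W=N^C$, and using Theorem 2 for the converse, we obtain the following.

**COROLLARY 7.** *On $N$ points there are $O(N/\log^2N)$ predicates of order 1 and weight at most $N^C$ all of whose AND/OR formulae have order $\Omega(N)$. Every Boolean function of $o(N/\log^2N)$ predicates of order 1 and polynomially bounded weight has order $o(N)$.*

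PROOF OF THEOREM 6. The upper bound follows from Theorem 2, since no order exceeds $N$.

For the lower bound, first let $m$ be large and $n\ge m^{16}$. Take $c,\Lambda,G$ from Theorem 5 and $\gamma,q,E$ from Theorem 4. Put
$$A=100/c,\quad T=n^A,\quad K=\lceil2\log_2T\rceil,\quad V=4K(T-1),\quad d=\lfloor c\Lambda/80\rfloor.$$
For large $m$, uniformly in $n$, we have
$$V<2^K,\qquad d\le\gamma Kq,\qquad Kq=O(d),\qquad Ad\ge\Lambda.$$

Take $q$ disjoint blocks of $80K$ points, and let $z_j$ be the affine function of Theorem 3 on the $j$th block. Define
$$\psi_i=\Big[\sum_{j=1}^qE_{ij}\,(z_j-V/2)\ge0\Big]\qquad(i=1,\dots,m).$$
No row of $E$ is zero, by Theorem 4(a), so these predicates have order 1. They use $O(\Lambda)$ points and have weight at most $80Kq2^K\le n^{2A+1}$. We show that every AND/OR formula in them has order greater than $d$.

Suppose instead that a polynomial $f$ of degree at most $d$ has the signs of such a formula $F$. For $z\in\{0,\dots,V\}^q$, let $p(z)$ be the mean of $f$ under $\mu_{z_1}\times\dots\times\mu_{z_q}$. Put $z^0=(V/2,\dots,V/2)$. Then $p(z)$ is positive or negative according as $F(E(z-z^0))$ is true or false. Scale $f$ so that $\max|p|=1$.

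By Theorem 3, $p$ is a linear combination of products $\prod_jg_j(z_j)$ of the following kind. Each comes with nonnegative integers $d_j$ of sum at most $d$, and $g_j$ is a polynomial of degree at most $d_j$ whenever $d_j<K$. This has two consequences.

(i) $\Delta^\alpha p=0$ if $\alpha\in\{0,\dots,K\}^q$ and $|\alpha|>d$.

(ii) A tensor product of $q$ linear functionals annihilates $p$ if more than $d/K$ of its factors annihilate all polynomials of degree less than $K$.

Let $\nu$ be the distribution of the sum of $4K$ independent uniform elements of $\{0,\dots,T-1\}$. It is symmetric and unimodal, and it gives mass at least $4^{-4K}$ to $[0,V/4]$. Hence
$$\nu(t)\ge T^{-4K}\quad(0\le t\le V),\qquad\nu(t)\ge4^{-4K}/V\ge2^{-9K}\quad(|t-V/2|\le V/4).\tag{7}$$
For $s\in\mathbb Z^m$ define
$$Q(s)=\sum_{z:\,E(z-z^0)=s}p(z)\prod_j\nu(z_j).$$
All terms have the same sign. In particular $Q\ge0$ where $F$ is true, and $Q\le0$ where $F$ is false.

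*Step 1: $|Q(s)|\ge T^{-7d}$ for some $s\in G^m$.* Put $\Gamma=2qV$. Maximize $\Gamma^{|\alpha|}|\Delta^\alpha p(z)|$ over $\alpha\in\{0,\dots,K\}^q$ and those $z$ for which both $z$ and $z+\alpha$ lie in $\{0,\dots,V\}^q$. The maximum $H$ is at least 1. Fix a maximizing pair $(\alpha,z)$. By (i) we have $|\alpha|\le d$, so the set $J=\{j:\alpha_j=K\}$ has size at most $d/K\le\gamma q$.

Apply Theorem 4(b), scaled by $V/2$, and round to integers. This gives a point $z'$ which agrees with $z$ on $J$ and satisfies
$$|z'_j-V/2|\le V/8+1\quad(j\notin J),\qquad|E(z'-z^0)|_\infty\le q.$$
Move from $z$ to $z'$ monotonically, in at most $qV$ unit steps in directions outside $J$. In such a direction $\alpha_j+1\le K$, so by maximality each step changes $\Delta^\alpha p$ by at most $H\Gamma^{-|\alpha|-1}$. Therefore $|\Delta^\alpha p(z')|\ge\Gamma^{-d}/2$.

It follows that some $z^*$, lying coordinatewise between $z'$ and $z'+\alpha$, has
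$$|p(z^*)|\ge\tfrac12(2\Gamma)^{-d}\ge\tfrac12T^{-2d}.$$
The point $s=E(z^*-z^0)$ satisfies $|s|_\infty\le q+d<n$. Outside $J$, the coordinates of $z^*$ are within $V/4$ of $V/2$. By (7), and because there is no cancellation in $Q(s)$,
$$|Q(s)|\ge\tfrac12T^{-2d}\,T^{-4K|J|}\,2^{-9Kq}\ge T^{-7d}.$$
The last inequality uses $K|J|\le d$, $Kq=O(d)$ and $T\to\infty$.

*Step 2: on $G^m$, the function $Q$ is within $2T^{-10d}$ of a polynomial of degree at most $80d$.* Fourier inversion gives
$$Q(s)=\int_{[-1/2,1/2]^m}\Phi(\theta)\,e(-\theta\cdot s)\,d\theta,$$
where
$$\Phi(\theta)=\sum_zp(z)\prod_j\nu(z_j)\,e\big((\theta\cdot E_j)(z_j-V/2)\big).$$
Clearly $|\Phi|\le1$. We show that $\Phi$ is very small away from the origin.

By the *norm* of a functional on functions on $\{0,\dots,V\}$ we mean the sum of the absolute values of its coefficients. Suppose that $\|\varphi\|\ge T^{-1/4}$. Put $\zeta=e(\varphi)$ and $L(g)=\sum_t\nu(t)\zeta^tg(t)$, a functional of norm 1. The generating function of $\nu$ is
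$$\Big(\frac{1-x^T}{T(1-x)}\Big)^{4K}.$$
On the circle $|x-\zeta|=1/T$ we have $|x^T|\le e$ and $|1-x|\ge3T^{-1/4}$, so this function has modulus at most $3^KT^{-3K}$ there. Cauchy's estimate gives $\big|L\big(\binom tl\big)\big|\le3^KT^{l-3K}$. Consequently
$$L'(g)=\sum_{l<K}L\Big(\binom tl\Big)\,\Delta^lg(0)$$
has norm at most $(6T^{-2})^K\le T^{-K}$. By Newton's formula, $L-L'$ annihilates all polynomials of degree less than $K$. Its norm is at most 2.

Now let $|\theta|_\infty\ge4T^{-1/4}$. Up to a factor of modulus 1, $\Phi(\theta)$ is obtained by applying to $p$ the tensor product of the functionals $L$ with $\varphi=\theta\cdot E_j$. By Theorem 4(a), at least $q/4$ of these have $\|\varphi\|\ge T^{-1/4}$. Write each of those as $(L-L')+L'$ and expand. By (ii), every nonzero term has at least $q/4-d/K$ factors of the form $L'$. Thus
$$|\Phi(\theta)|\le4^qT^{d-Kq/4}\le T^{-10d}.$$

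For the remaining $\theta$, and for $s\in G^m$, we have $|2\pi\theta\cdot s|\le8\pi mnT^{-1/4}\le T^{-1/8}$. The Taylor polynomial of $e(-\theta\cdot s)$ of degree $80d$ then has error at most $T^{-10d}$. Integrate it against $\Phi$ over these $\theta$, and take the real part. The result is a polynomial $P$ as required in Step 2.

*Step 3: the contradiction.* The polynomial $P$ has degree at most $c\Lambda$ and satisfies the hypotheses of Theorem 5 with $\xi=2T^{-10d}$. By Step 1,
$$T^{-7d}\le\max_{G^m}|P|+\xi\le2T^{-10d}(n^\Lambda+1).$$
This is false, because $T^{3d}=n^{3Ad}\ge n^{3\Lambda}$.

The function $\tau$ is nondecreasing in $W$. It is nondecreasing in $N$, since we may add unused points, and in $m$, since we may repeat $\psi_1$ at the start of the list. We have therefore found constants $m_1,C_1,c'>0$ such that
$$\tau(N,m,W)\ge c'\Lambda\quad\text{whenever}\quad m\ge m_1,\ \ n\ge m^{16},\ \ W\ge n^{2A+1},\ \ N\ge C_1\Lambda.\tag{8}$$

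*Step 4: general parameters.* Put $C=16(2A+1)$. If $m>N$, replace $m$ by $N$. This changes the claimed bound by at most a constant factor, so we may assume that $W\ge m^C$. Since $\tau\ge1$, we may also ignore cases in which the claimed bound is below a fixed constant.

Suppose that $m\ge m_1$, and put $n=\lfloor W^{1/(2A+1)}\rfloor\ge m^{16}$. If $C_1\Lambda\le N$, then (8) gives the result. Otherwise, decrease $n$ in unit steps to $m^{16}$, and then decrease $m$ in unit steps to $m_1$, keeping $n=m^{16}$. Each step changes $\Lambda$ by a bounded factor. Unless $N$ is bounded, we reach a first pair with $C_1\Lambda\le N$, and for this pair $\Lambda=\Omega(N)$. Now (8) and monotonicity give $\tau=\Omega(N)$.

For $m<m_1$ it suffices to treat $m=2$. Take the largest $K$ with $160K\le N$ and $80K2^K\le W$, so that $K=\Theta(\min\{N,\log W\})$. On two blocks from Theorem 3, put $\psi_i=[z_i\ge2^{K-1}]$.

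Suppose that $\psi_1\wedge\psi_2$ or $\psi_1\vee\psi_2$ has order $j<K$. Averaging gives a polynomial of degree at most $j$ with the signs of the same formula in $[t_1\ge2^{K-1}]$ and $[t_2\ge2^{K-1}]$, for $0\le t_1,t_2<2^K$. Reflection turns the disjunction into the conjunction. Substituting a sum of $2^K-1$ bits for each $t_i$, we obtain $j=\Omega(K)$ from Theorem 1. ∎

When the number of predicates is small, the constant in the linear range is asymptotically at most $1/2$, however large the weights. The proof compares degree with the eigenvalues of the cube, somewhat as in [5].

**THEOREM 8.** *On $N\ge2$ points, every Boolean function $\psi$ of $m$ predicates of order 1 has order at most $N/2+O(m\sqrt{N\log N})$.*

PROOF. Write $\psi_i=[\ell_i>0]$, where $\ell_i$ is affine and has no zero on $\{0,1\}^R$. Let $\psi$ have order $d\ge1$. By linear programming duality [11, Theorem 2.2], there is a nonzero function $\sigma$ on the cube which is orthogonal to all polynomials of degree less than $d$, nonnegative where $\psi$ is true, and nonpositive where $\psi$ is false.

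Put $v(t)=(t^2,(t-1)^2,(t+1)^2)$. Its direction is a continuous injective function on the projective line. By compactness there is a constant $0<\rho<1$ which bounds the cosine of the angle between $v(t)$ and $v(t')$ whenever $tt'<0$, $|t|\le1$ and $|t'|\ge1/2$.

Let $b=\lceil\sqrt{N\log N}\rceil$ and $k=\lceil\ln N/\ln(1/\rho)\rceil$. For each $i$, list the nonzero absolute values of the coefficients of the variables in $\ell_i$ in nondecreasing order. Mark the first, and every $b$th one after it. Put
$$u(x)=\bigotimes_i\ \bigotimes_{\lambda\text{ marked for }i}v(\ell_i(x)/\lambda)^{\otimes k}.$$
The entries $u_a$ of $u$ are nonnegative polynomials of degree at most $D=2km(N/b+1)=O(m\sqrt{N\log N})$.

Each $\sigma u_a$ is orthogonal to the polynomials of degree less than $d-D$. The adjacency operator of the cube has eigenvalue $N-2j$ on characters of degree $j$, so its quadratic form at $\sigma u_a$ is at most $(N-2d+2D)\sum_x(\sigma u_a)(x)^2$. Sum over $a$, and put $\phi=|\sigma|\,|u|$. Discarding the edges on which $\psi$ is constant, we get
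$$(2d-2D-N)\sum_x\phi(x)^2\le\sum_{\substack{(x,y)\text{ adjacent}\\ \psi(x)\ne\psi(y)}}\phi(x)\phi(y)\cos\angle(u(x),u(y)).\tag{9}$$

Along each edge in this sum, some $\ell_i$ changes sign. Then $w=|\ell_i(x)|+|\ell_i(y)|$ is the absolute coefficient of the variable that was changed. Let $\lambda$ be the largest mark for $i$ not exceeding $w$. The larger of $|\ell_i(x)|$ and $|\ell_i(y)|$ is at least $\lambda/2$. If the smaller is at most $\lambda$, then the cosine in (9) is at most $\rho^k\le1/N$.

Otherwise $|\ell_i(x)|$, $|\ell_i(y)|$ and $w$ all lie strictly between $\lambda$ and the next larger mark, or above $\lambda$ if there is none. For given $x$ and $i$, fewer than $b$ edges are of this kind.

The right side of (9) is therefore at most $(1+mb)\sum_x\phi(x)^2$. Since $\phi\ne0$, we conclude that $d\le N/2+D+(1+mb)/2$. ∎
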